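# Crowd Labeling beyond Uniform Sampling: Statistical and Computational Limits of the Permutation-based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation-based model of Shah, Balakrishnan and Wainwright allows the accuracy of a crowd worker to vary with the question. When worker–question pairs are sampled uniformly, this generality is nearly free: up to logarithmic factors, the minimax risk equals that of the Dawid–Skene model and is attainable in polynomial time. We show that both conclusions depend on the sampling design. For $n$ workers, $d\ge n$ questions and an arbitrary matrix of sampling probabilities, we determine both minimax risks up to logarithmic factors. When $d=n$, a design with Dawid–Skene risk $\varepsilon$ can have permutation-based risk $\varepsilon^{3/4}$, and this exponent is sharp. The Dawid–Skene risk is attainable in polynomial time on every design. In contrast, under the bipartite planted clique conjecture, there are designs with permutation-based risk $n^{-1+o(1)}$ on which efficient estimators cannot improve on the exponent $5/6$. For deterministic designs, we prove that the two risks agree up to logarithmic factors, and we exhibit a polynomial computational gap in the low-degree framework.

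## 1 Introduction

Crowdsourced labels are inexpensive and unreliable, so each question is usually given to several workers and their answers are combined. The classical model for this task, due to Dawid and Skene [2], gives each worker one accuracy for all questions. Shah, Balakrishnan and Wainwright [1] replaced this assumption by a much weaker one: workers are ordered by ability, questions are ordered by difficulty, and accuracy is monotone in both unknown orders.

Two results make their model attractive. Suppose that every worker is asked every question with the same probability $p$. First, the minimax risk under a difficulty-weighted loss is $1/(np)$ up to logarithmic factors, as it is for the Dawid–Skene model [1]. Second, Pilliat [3] showed that this rate is attainable in polynomial time, closing a computational gap left open in [1].

Actual assignments are seldom uniform. Workers take questions in batches, and some batches reach only part of the crowd. The discussion in [1] accordingly asks for an extension of the theory to fixed designs. We study arbitrary sampling probabilities, which include fixed designs, and determine how far the two results extend. Our contributions are the following.

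- We characterize the minimax risk of both models on every design, up to logarithmic factors. For the Dawid–Skene model, a polynomial-time estimator attains the bound.
- We construct designs on which the two risks differ polynomially, and prove that these constructions are extremal. The largest possible ratio is $\max\{1,(n^2/d)^{1/4}\}$, up to logarithmic factors.
- On fixed designs, we show that both risks are governed by the largest unobserved rectangle. A logarithmic difference between them can still occur.
- We obtain a polynomial statistical–computational gap by reduction from bipartite planted clique. We also give low-degree evidence for a gap on a fixed design, allowing unlimited preprocessing of that design.

Section 2 describes the model and earlier work. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

## 2 Background and model formulation

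### 2.1 Observation model

There are $n\ge2$ workers and $d\ge n$ questions, with true answers $x\in\{-1,1\}^d$. Worker $i$ answers question $j$ correctly with probability $Q_{ij}=(1+M_{ij})/2$, where $M\in[0,1]^{n\times d}$ is unknown. The conditions $d\ge n$ and $Q_{ij}\ge 1/2$ are those of [1].

A *design* is a known matrix $P\in[0,1]^{n\times d}$. We observe independent variables

$$
Y_{ij}=\begin{cases}x_j&\text{with probability }P_{ij}(1+M_{ij})/2,\\-x_j&\text{with probability }P_{ij}(1-M_{ij})/2,\\0&\text{with probability }1-P_{ij}.\end{cases}
$$

The design is *uniform* if its entries are equal, and *fixed* if they lie in $\{0,1\}$. We consider the three nested classes of [1].

- The Dawid–Skene class $\mathbb C_{\rm DS}$ consists of the matrices $M=v\mathbf 1^\top$ with $v\in[0,1]^n$.
- The intermediate class $\mathbb C_{\rm Int}$ consists of the matrices $M=vw^\top$ with $v\in[0,1]^n$ and $w\in[0,1]^d$.
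- The permutation-based class $\mathbb C_{\rm Perm}$ consists of the matrices whose rows and columns are all non-increasing after a reordering of workers and questions.

### 2.2 Evaluating estimators

We use the difficulty-weighted loss of [1],

$$
\mathcal L(\hat x,x)=\frac1{nd}\sum_{j=1}^d\mathbf 1\{\hat x_j\ne x_j\}\sum_{i=1}^nM_{ij}^2\;\in[0,1].
$$

The weight of a question counts all workers, whether or not they are asked. The loss therefore does not depend on the design. The risk of an estimator over a class is the supremum of $\mathbb E\mathcal L$ over $x$ and over $M$ in that class. We write $\mathcal R_{\rm DS}(P)\le\mathcal R_{\rm Int}(P)\le\mathcal R_{\rm Perm}(P)$ for the minimax risks, allowing randomized estimators.

### 2.3 Related work

The closest results are those of [1] and [3], both for uniform sampling; the latter needs only an ordering of the workers. Dalvi et al. [5] and Ma et al. [6] study Dawid–Skene estimation on general assignment graphs under expansion or identifiability conditions. We impose no condition on the design.

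Pananjady et al. [4] study fixed designs for pairwise comparisons. Their lower bound in terms of unobserved bicliques is the analogue of the elementary lower bound in Corollary 2(a). To our knowledge, neither a characterization of the crowd-labeling risk on general designs nor the separations below were known.

Several ingredients have precedents:

- The threshold at which abilities become learnable appears in Karger, Oh and Shah [7]. Ndaoud [8] proves a corresponding lower bound for Gaussian mixtures by revealing all labels but one, as we do.
- Reducing an isotonic matrix to one rectangle is standard; see [9]. Ordering the workers and searching over initial windows comes from the OBI-WAN estimator of [1].
- Hard observation patterns and reweighting of observations have been studied in matrix completion [13, 14].
- Our reduction converts planted bits into samples by a kernel of the kind used in [11]. Our low-degree calculation follows the overlap method described in [12].

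## 3 Main results

Let $L=1+\log d$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

A *rectangle* is a nonempty set $U\times T\subseteq[n]\times[d]$. We write

$$
u=|U|,\qquad t=|T|,\qquad P(U,T)=\sum_{i\in U,\,j\in T}P_{ij},\qquad k=\frac{P(U,T)}t .
$$

Thus $k$ is the average number of answers that a question in $T$ receives from $U$. With the convention $1/0=\infty$, define

$$
\psi(U,T)=\min\Big\{1,\ \frac1{\sqrt k},\ \frac{1+\sqrt{u/t}}k\Big\},
$$

$$
\Gamma_0(P)=\max_{U\times T}\frac{ut}{nd}\min\Big\{1,\frac1k\Big\},\qquad
\Gamma_1(P)=\max_{U\times T}\frac{ut}{nd}\,\psi(U,T).
$$

We have $1/n\le\Gamma_0\le\Gamma_1\le1$, where the first inequality comes from one worker and all questions. For a uniform design with $p\ge1/n$, both quantities lie between $1/(np)$ and $2/(np)$.

### 3.1 Minimax risk under the permutation-based model

Our estimator looks for a labeling that no group of workers significantly contradicts. Call $U\times T$ a *threshold rectangle* if $U=\{i:P(i,T)\le\theta\}$ for some $\theta$. Set $\kappa(U,T)=tL$ for threshold rectangles and $\kappa(U,T)=(u+t)L$ for all others. Define

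$$
\Delta(\sigma^2,\kappa)=14\big(\sqrt{\sigma^2\kappa}+\kappa\big).
$$

Let $\hat x$ be any sign vector satisfying

$$
\sum_{i\in U,\,j\in T}Y_{ij}\hat x_j\ \ge\ -\Delta\big(P(U,T),\kappa(U,T)\big)\quad\text{for every rectangle }U\times T, \tag{1}
$$

or an arbitrary sign vector if there is none.

**Theorem 1.** *For every design $P$:*

*(a) The estimator (1) has risk at most $CL^4\,\Gamma_1(P)$ over $\mathbb C_{\rm Perm}$.*

*(b) Conversely, $\mathcal R_{\rm Int}(P)\ge c\,\Gamma_1(P)$.*

The proofs are in Sections 4.1 and 4.2. In the definition of $\psi$, the term $1/k$ is the cost of labeling with known abilities. The term $\sqrt{u/t}/k$ is the cost of identifying good workers from only $t$ questions. The term $1/\sqrt k$ is the cost of taking a majority vote instead.

### 3.2 An efficient estimator under the Dawid–Skene model

Under the Dawid–Skene model, abilities learned on some questions apply to all the others. The main difficulty is that a few heavily sampled pairs may dominate a vote. We address it by the following operation.

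**Capping.** Given $A>0$ and a rectangle $U\times T$, set

$$
D=\frac{t^2}{5A},\qquad K=\frac{2uD}t .
$$

Starting from $W=0$, visit the pairs of $U\times T$ in lexicographic order. Give each $W_{ij}$ the largest value in $[0,P_{ij}]$ that keeps every row sum at most $D$ and every column sum at most $K$. The *capped answers* are $Z_{ij}=(W_{ij}/P_{ij})Y_{ij}$, with $0/0=0$.

Split the questions into two halves $T_0,T_1$, each of size at least $d/3$. To label $T_1$, perform the following steps for every $A\in\{d,2d,4d,\dots\}$ with $A\le2nd$.

- **Step 1 (Ordering).** Cap $[n]\times T_0$. Solve, to additive accuracy one, the semidefinite program
$$
\max\ \sum_{i,j}Z_{ij}\langle a_i,b_j\rangle\quad\text{subject to}\quad\sum_i\|a_i\|^2\le1,\quad \max_j\|b_j\|\le1 .
$$
Order the workers by decreasing $\|a_i\|$.

- **Step 2 (Peeling).** For each initial segment $U$ of this order, assign its workers independently and uniformly to teams $U_1,\dots,U_J$, where $J=\lceil2^{13}L^2\rceil$. Start with $T=T_1$. In round $r=1,\dots,J$, cap $U_r\times T$ if it is nonempty. Whenever $|\sum_iZ_{ij}|>\Delta(K,L)$, *certify* the sign of this sum as the label of $j$, and remove $j$ from $T$.

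Each question receives its first certified label, or $+1$ if it has none. Exchange the two halves to label $T_0$.

**Theorem 2.** *For every design $P$:*

*(a) This polynomial-time estimator has risk at most $CL^4\,\Gamma_0(P)$ over $\mathbb C_{\rm DS}$.*

*(b) Conversely, $\mathcal R_{\rm DS}(P)\ge\Gamma_0(P)/128$, even for estimators that know $M$.*

Part (a) is proved in Section 4.3 and part (b) in Section 4.2.

### 3.3 The statistical cost of heterogeneous questions

Comparing $\Gamma_0$ with $\Gamma_1$ gives the extremal relation between the two models.

**Corollary 1.** *(a) Every design satisfies*

$$
\mathcal R_{\rm Perm}\le CL^4\Big(\mathcal R_{\rm DS}+(n/d)^{1/4}\,\mathcal R_{\rm DS}^{3/4}\Big).
$$

*(b) For all $d\ge n$ and $\varepsilon\in[1/n,1]$, there is a design with*

$$
c\varepsilon\le\mathcal R_{\rm DS}\le CL^4\varepsilon\qquad\text{and}\qquad\mathcal R_{\rm Int}\ge c\big(\varepsilon+(n/d)^{1/4}\varepsilon^{3/4}\big).
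$$

The equivalence found in [1] therefore extends to all designs when $d\ge n^2$. It fails by a power of $n$ whenever $d\le n^{2-\eta}$ for a fixed $\eta>0$. At $d=n$, the two risks can be $n^{-1}$ and $n^{-3/4}$, up to logarithmic factors. The proof in Section 4.4 shows that this happens even when every row and column of $P$ has average $1/2$.

Fixed designs behave differently. Let $h(P)$ be the largest value of $ut/(nd)$ among rectangles on which $P$ vanishes, or zero if there are none.

**Corollary 2.** *(a) Every fixed design satisfies*

$$
c\big(h(P)+1/n\big)\le\mathcal R_{\rm DS}(P)\le\mathcal R_{\rm Perm}(P)\le CL^4\big(h(P)+1/n\big).
$$

*(b) For $d=n$, the fixed design $P_{ij}=\mathbf 1\{ij>n^{3/2}\}$ has $\mathcal R_{\rm DS}\le4/\sqrt n$ and $\mathcal R_{\rm Perm}\ge c(\log n)/\sqrt n$.*

This corollary, proved in Section 4.5, answers the statistical part of the fixed-design question in [1] up to logarithmic factors. Part (b) shows that at least one logarithm in the comparison is necessary.

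### 3.4 The computational cost of heterogeneous questions

We use the following special case of the bipartite planted clique conjecture [10, Conjecture 2.3]. On each side, the planted set is polynomially smaller than the square root of that side.

**Conjecture (BPC).** *Fix $\delta\in(0,1/2)$. Let $X$ be an $N^3\times N^2$ matrix of independent fair bits. Under the alternative, a uniformly random $\lfloor N^{3/2-\delta}\rfloor\times\lfloor N^{1-\delta}\rfloor$ submatrix is overwritten with ones. No randomized polynomial-time test distinguishes the two cases with both error probabilities tending to zero.*

**Theorem 3.** *Assume BPC and fix $\eta\in(0,1/2)$. No randomized polynomial-time algorithm with input $(P,Y)$ has risk at most $n^{-5/6-\eta}$ over $\mathbb C_{\rm Int}$ for all large $n$ and all $n\times n$ designs satisfying $\Gamma_1(P)\le400L/n$. This remains true for designs with entries in $\{n^{-1/3},1\}$.*

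On these designs, Theorem 1 gives $\mathcal R_{\rm Perm}\le CL^5/n$, and Theorem 2 attains that bound efficiently over $\mathbb C_{\rm DS}$. The gap of $n^{1/6-o(1)}$ is thus due to heterogeneous questions. Under BPC, neither the optimality result of [3] nor that of OBI-WAN over $\mathbb C_{\rm Int}$ [1, Corollary 3] has an efficient extension to all designs.

The reduction, given in Section 4.6, hides part of the planted structure in the design. The next result uses a fixed design and permits arbitrary dependence on it.

**Theorem 4.** *Fix $\eta\in(0,1/2)$, and let $n=N^{10}$ and $d=N^{12}$ with $N\to\infty$. There are fixed designs with $\mathcal R_{\rm Perm}\le n^{-4/5+\eta}$, and priors on $\mathbb C_{\rm Int}\times\{-1,1\}^d$, with the following properties. Let $\mathbb P_1$ be the law of $Y$ under the prior, and let $\mathbb P_0$ be its law when $M=0$.*

*(a) Uniformly over polynomials $f(Y)$ of degree at most $n^{\eta/30}$,*

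$$
|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.
$$

*(b) Any estimator with risk at most $n^{-7/10-\eta}$ over $\mathbb C_{\rm Int}$ yields a test between $\mathbb P_0$ and $\mathbb P_1$ with vanishing errors. The test consists of one call to the estimator and a circuit of polynomial size.*

Theorem 4 is proved unconditionally in Section 4.7. Its part (a) is the usual low-degree evidence that a testing problem is hard [12]. It is not a lower bound against all efficient algorithms.

## 4 Proofs

We use Bernstein's inequality in two forms. If $X$ is a sum of independent variables in $[-1,1]$ whose second moments total at most $\sigma^2$, then

$$
\mathbb P\big(|X-\mathbb EX|>\Delta(\sigma^2,\kappa)\big)\le2e^{-10\kappa}. \tag{2}
$$

Suppose that a matrix $Z$ has at most $d$ rows and columns, with independent entries in $[-1,1]$ whose second moments total at most $\sigma^2$ in each row and column. Then [15, Theorem 1.6] gives

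$$
\mathbb P\big(\|Z-\mathbb EZ\|_{\rm op}>\Delta(\sigma^2,L)\big)\le2d\,e^{-10L}. \tag{3}
$$

Since $\mathcal L\le1$ and $\Gamma_0\ge1/d$, events of probability $C/d$ may be ignored in the upper bounds.

### 4.1 Proof of Theorem 1(a): Minimax upper bound

**Step 1: Errors carry little observed signal.** There are at most $nd^t$ threshold rectangles with $t$ columns, and at most $d^{u+t}$ rectangles of size $u\times t$. Apply (2) and a union bound. With probability at least $1-1/d$, every rectangle satisfies

$$
\Big|\sum_{U\times T}(Y_{ij}x_j-P_{ij}M_{ij})\Big|\le\Delta\big(P(U,T),\kappa(U,T)\big).
$$

Work on this event. Since $M\ge0$, the true vector $x$ satisfies (1), and hence so does $\hat x$. Let $E=\{j:\hat x_j\ne x_j\}$, which we may assume nonempty. Since $\hat x=-x$ on $E$,

$$
\sum_{U\times T}P_{ij}M_{ij}\le2\Delta\big(P(U,T),\kappa(U,T)\big)\qquad\text{whenever }T\subseteq E. \tag{4}
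$$

**Step 2: Reduction to one rectangle.** Let $M'$ be the restriction of $M$ to the columns in $E$, sorted to be non-increasing along rows and columns. Choose $(s_0,t)$ to maximize $s_0t(M'_{s_0t})^2$, and put $\mu=M'_{s_0t}$. Then $M\ge\mu$ on a rectangle $S_0\times T$ of size $s_0\times t$ with $T\subseteq E$. Moreover,

$$
nd\,\mathcal L=\sum_{a,b}(M'_{ab})^2\le\mu^2s_0t\sum_{a,b}\frac1{ab}\le L^2\mu^2s_0t .
$$

Classify $i\in S_0$ according to whether $P(i,T)$ lies in $[0,1/n]$ or in $(D,2D]$, where $D\in\{1/n,2/n,4/n,\dots\}$. There are at most $3L$ nonempty classes. The largest class $S$, of size $s$, satisfies

$$
nd\,\mathcal L\le3L^3\mu^2st. \tag{5}
$$

If $S$ is the class $[0,1/n]$, then $\psi(S,T)=1$. In that case $st\le nd\,\Gamma_1$, and we are done.

**Step 3: Comparison with $\psi$.** Otherwise, $S$ corresponds to an interval $(D,2D]$. Put $U=\{i:P(i,T)\le2D\}\supseteq S$. This defines a threshold rectangle with $k\le\bar k:=2uD/t$. Applying (4) to $U\times T$ and to $S\times T$ gives

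$$
\mu sD\le C\big(\sqrt{uDtL}+tL\big), \tag{6}
$$

$$
\mu sD\le C\big(\sqrt{sD(s+t)L}+(s+t)L\big).
$$

Because $\mu\le1$, the second inequality implies

$$
\mu^2sD\le C(s+t)L. \tag{7}
$$

Let $y=\mu^2s/u$, so that $y\le1$. Dividing (6) by $uD$ gives $y\le C(\sqrt{L/\bar k}+L/\bar k)$. Together with $y\le1$, this shows that $y\le CL/\sqrt{\bar k}$.

We also claim that $\mu^2sD\le CL(t+\sqrt{ut})$. For $s\le t$, this follows from (7). For $s>t$, inequality (7) gives $\mu^2D\le CL$, and the claim follows on multiplying (6) by $\mu$. The claim is equivalent to $y\le CL(1+\sqrt{u/t})/\bar k$.

Since $k\le\bar k$, these three bounds give $y\le CL\,\psi(U,T)$. Substitution in (5) yields $\mathcal L\le CL^4\Gamma_1$. ∎

### 4.2 Proof of Theorems 1(b) and 2(b): Minimax lower bounds

Fix a rectangle $U\times T$. The set $T'=\{j\in T:P(U,j)\le2k\}$ has size at least $t/2$. Draw $x$ uniformly, and reveal all other labels when estimating $x_j$.

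Suppose an answer is observed with probability $q$ and, when observed, has mean $\theta$ or $-\theta$, where $0\le\theta\le1/2$. The Kullback–Leibler divergence between these two laws is

$$
q\,\theta\log\frac{1+\theta}{1-\theta}\le4q\theta^2. \tag{8}
$$

By Pinsker's inequality, a total divergence of at most $1/2$ forces error probability at least $1/4$.

**The Dawid–Skene class.** Take $v=\mu\mathbf 1_U$ with $\mu^2=\min\{1,1/k\}/16$. For $j\in T'$, the divergence is at most $8k\mu^2\le1/2$. The expected loss is therefore at least $\mu^2ut/(8nd)$, which proves Theorem 2(b).

**The intermediate class.** If $k\le1$ or $u\le2^{18}t$, then $\psi\le513\min\{1,1/k\}$, and the preceding bound suffices. Assume that $k>1$ and $u>2^{18}t$. Put

$$
D=\frac{kt}u,\qquad\mu=\frac12\min\{1,D^{-1/2}\},\qquad\rho=\frac1{16\mu\sqrt k}.
$$

We have $\mu\sqrt k\ge1/2$, so $\rho\le1/8$. We also have $\mu^2\rho\ge\psi/64$.

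The set $U'=\{i\in U:P(i,T)\le2D\}$ has size at least $u/2$. Form $S$ by including each member of $U'$ independently with probability $\rho$. Let $M=\mu\mathbf 1_S\mathbf 1_{T'}^\top\in\mathbb C_{\rm Int}$.

Fix $j\in T'$. Given $x$, the rows of $Y$ are independent. For $i\in U'$, let $f_1$ and $f_0$ be the laws of that row, with entry $j$ deleted, when $i\in S$ and when $i\notin S$. Neither law depends on $x_j$. Let $\hat\rho_i$ be the posterior probability of $i\in S$ given this partial row. Then

$$
\mathbb E\hat\rho_i^2=\sum\frac{\rho^2f_1^2}{\rho f_1+(1-\rho)f_0}
\le\frac{\rho^2}{1-\rho}\prod_{j'\in T'\setminus\{j\}}(1+P_{ij'}\mu^2)
\le\frac87e^{1/2}\rho^2\le2\rho^2 .
$$

Given the partial row, an observed $Y_{ij}$ has mean $x_j\mu\hat\rho_i$. By (8) and the chain rule, the divergence between $x_j=1$ and $x_j=-1$ is at most $16k\mu^2\rho^2=1/16$. Hence $\mathbb P(\hat x_j\ne x_j)\ge1/4$.

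Since $k\le u$, we have $\mathbb E|S|\ge\rho u/2\ge\sqrt u/16\ge32$. Chebyshev's inequality gives $\mathbb P(|S|<\rho u/4)\le1/8$. Thus, with probability at least $1/8$, question $j$ is mislabeled and $|S|\ge\rho u/4$. Summing over $T'$,

$$
\mathbb E\mathcal L\ge\frac1{nd}\cdot\frac t2\cdot\frac18\cdot\frac{\mu^2\rho u}4\ge c\,\frac{ut}{nd}\,\psi(U,T).
$$

Maximizing over rectangles proves Theorem 1(b). ∎

### 4.3 Proof of Theorem 2(a): The efficient estimator

The following lemma, proved in Section 4.3.1, is the only property of the design that we need.

**Lemma 1.** *If $A\ge nd\,\Gamma_0(P)$, then capping any rectangle $U\times T$ leaves at most $2A/t$ rows with sum less than $D$.*

Under $M=v\mathbf 1^\top$, capped answers satisfy $|Z_{ij}|\le1$, $\mathbb EZ_{ij}=W_{ij}v_ix_j$ and $\mathbb EZ_{ij}^2\le W_{ij}$. We write $v(U)=\sum_{i\in U}v_i$.

**Certified labels are correct.** Consider round $r$ of any run of Step 2. Condition on the answers to $T_0$, on the teams of this run, and on the answers of its earlier teams. Then $T$ and $W$ are determined, while the answers of $U_r$ to $T$ retain their original law.

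Apply (2) and a union bound over all runs, rounds and questions. With probability at least $1-C/d$, every column sum is within $\Delta(K,L)$ of its conditional mean. This mean equals $x_j\alpha_j$, where

$$
\alpha_j=\sum_{i\in U_r}W_{ij}v_i\ge0.
$$

On this event, all certified labels are correct, and every question with $\alpha_j>2\Delta(K,L)$ is certified.

It remains to find one run that certifies enough questions. Take the value of $A$ with $nd\,\Gamma_0\le A<2nd\,\Gamma_0$. Put $B=C_1L^4$, where $C_1$ is a sufficiently large constant. We may assume that

$$
\|v\|^2>BA/d\ge B,
$$

since otherwise every labeling has loss at most $\|v\|^2/n\le2B\Gamma_0$.

**The ordering step.** Here $t\ge d/3$, so

$$
K\le6D,\qquad D\ge1/90,\qquad D\|v\|^2/t\ge B/15.
$$

By (3), we may assume that $\|Z-\mathbb EZ\|_{\rm op}\le CL\sqrt D$. At every feasible point of the program, replacing $Z$ by $\mathbb EZ$ then changes the objective by at most $CL\sqrt{Dt}\le D\|v\|/10$.

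Consider the feasible point $a_i=v_i/\|v\|$, $b_j=x_j$. By Lemma 1, its objective under $\mathbb EZ$ is at least

$$
D\,\frac{\|v\|^2-2A/t}{\|v\|}\ge\frac{D\|v\|}2.
$$

For the computed solution, put $w_i=\|a_i\|$. Its objective under $\mathbb EZ$ is at most $D\langle w,v\rangle$. The optimization error is at most $1\le D\|v\|/20$. It follows that $\langle w,v\rangle\ge\|v\|/4$.

Relabel the workers so that $w$ is non-increasing, and let $\gamma=\max_sv([s])/\sqrt s$. Summation by parts and the Cauchy–Schwarz inequality give

$$
\langle w,v\rangle\le\gamma\sum_sw_s\big(\sqrt s-\sqrt{s-1}\big)\le\gamma\sqrt L .
$$

Some initial segment $U$ therefore satisfies $v(U)^2/u\ge\|v\|^2/(16L)$. We follow the run for this segment.

**The teams.** Each of $u$, $v(U)$ and $\|v\|^2$ is at least $B/(16L)$. Chernoff's bounds show that, with probability at least $1-1/d$, all teams satisfy

$$
u_r:=|U_r|\le\frac{2u}J,\qquad v(U_r)\ge\frac{v(U)}{2J},\qquad\sum_{i\in U_r}v_i^2\le\frac{2\|v\|^2}J .
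$$

In particular,

$$
v(U_r)\ge\frac{v(U_r)^2}{u_r}\ge\frac{\|v\|^2}{128LJ}. \tag{9}
$$

**The peeling step.** Suppose that round $r$ begins with $t>BA/\|v\|^2$ questions. Then (9) gives $v(U_r)\ge4A/t$. Lemma 1 and the Cauchy–Schwarz inequality yield, respectively,

$$
\sum_j\alpha_j\ge\frac{Dv(U_r)}2,\qquad\sum_j\alpha_j^2\le K\sum_{i,j}W_{ij}v_i^2\le\frac{2KD\|v\|^2}J .
$$

Put $\bar\alpha=Dv(U_r)/(4t)$. The terms with $\alpha_j\ge\bar\alpha$ sum to at least $Dv(U_r)/4$. By Cauchy–Schwarz and (9), their number is at least

$$
\frac{(Dv(U_r)/4)^2}{2KD\|v\|^2/J}=\frac{tJ\,v(U_r)^2}{64\,u_r\|v\|^2}\ge\frac t{2^{13}L}.
$$

Moreover, $\bar\alpha\le K$, so

$$
\bar\alpha\ge\frac{\bar\alpha^2}K=\frac{t\,v(U_r)^2}{160\,A\,u_r}\ge\frac{cB}{LJ}\ge cC_1L .
$$

For large $C_1$, this implies $\bar\alpha>2\Delta(K,L)$. The round therefore certifies at least a fraction $1/(2^{13}L)$ of the remaining questions.

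If all $J$ rounds were of this kind, at most $de^{-L}<1$ questions would remain. In any case, the run leaves at most $BA/\|v\|^2$ questions uncertified. They contribute at most $BA/(nd)\le2B\Gamma_0$ to the loss. The same argument applies to $T_0$. ∎

#### 4.3.1 Proof of Lemma 1

The total mass of $W$ is at most $uD$, so at most $t/2$ columns have sum $K$. Let $T'$ be the set of other columns, of size $t'\ge t/2$. Let $U'$ be the set of rows with sum less than $D$, and suppose that its size $u'$ is positive.

Whenever capping sets $W_{ij}<P_{ij}$, row $i$ or column $j$ has reached its cap. Hence $W=P$ on $U'\times T'$, and $P(U',T')\le u'D$. The definition of $\Gamma_0$ now gives

$$
A\ge\min\{u't',\,t'^2/D\}.
$$

The second term is at least $5A/4$. Therefore $u'\le A/t'\le2A/t$. ∎

### 4.4 Proof of Corollary 1

**(a)** Fix a rectangle and put $a=ut/(nd)$. If $k\le1$, then $a\psi\le\Gamma_0$. If $k>1$, then $a/k\le\Gamma_0$, and

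$$
a\psi\le\Gamma_0+\min\Big\{\sqrt{a\Gamma_0},\ \Gamma_0\sqrt{u/t}\Big\}\le\Gamma_0+\Gamma_0^{3/4}(au/t)^{1/4}.
$$

The last step bounds a minimum by a geometric mean. Since $au/t=u^2/(nd)\le n/d$, the result follows from Theorems 1(a) and 2(b).

**(b)** If $\varepsilon\ge n/d$, the uniform design with $p=1/(n\varepsilon)$ suffices. Otherwise, let $t_0=\lceil\sqrt{\varepsilon nd}\,\rceil\le n$. Set $P_{ij}=1/t_0$ for $j\le t_0$, and $P_{ij}=1$ elsewhere.

A rectangle with $t\ge2t_0$ has $k\ge u/2$, so it contributes at most $2/n$ to $\Gamma_0$. Any other rectangle has $k\ge u/t_0$ and contributes at most $2t_0^2/(nd)\le8\varepsilon$. Thus $\Gamma_0\le8\varepsilon$.

The rectangle $[n]\times[t_0]$ has $k=u/t=n/t_0\ge1$ and $\psi=k^{-1/2}$. It shows that

$$
\Gamma_0\ge\frac{t_0^2}{nd}\ge\varepsilon,\qquad\Gamma_1\ge\frac{t_0^{3/2}}{d\sqrt n}\ge(n/d)^{1/4}\varepsilon^{3/4}.
$$

Theorems 1(b) and 2 complete the proof.

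**A balanced example.** Let $d=n=t_0^2$ with $t_0\ge4$ even. Let $a_i=1$ on half of the workers and $a_i=-1$ on the rest. Let $b_j=1$ for $j\le t_0$ and $b_j=-1/(t_0-1)$ otherwise. The design

$$
P_{ij}=\frac12-\Big(\frac12-\frac1{t_0}\Big)a_ib_j
$$

has all row and column averages equal to $1/2$. Its entries are at least $1/t_0$, and at least $1/3$ for $j>t_0$. The argument above gives $\Gamma_0\le6/n$. The rectangle $\{i:a_i=1\}\times[t_0]$ gives $\Gamma_1\ge n^{-3/4}/2$. ∎

### 4.5 Proof of Corollary 2

**(a)** Clearly $\Gamma_0\ge\max\{h,1/n\}$. By Theorems 1 and 2, it suffices to show that $\Gamma_1\le16h+4/n$.

Consider a rectangle containing $m$ ones. Then $\psi\le\min\{1,2\max(u,t)/m\}$. Suppose that $u\le t$, and put $s=\min\{u,ut/(2m)\}$, so that $ut\psi\le4st$.

If $s<1$, this is at most $4d$. Otherwise, the $\lfloor s\rfloor$ rows with the fewest ones contain at most $sm/u\le t/2$ ones in total. They therefore vanish on at least $t/2$ columns, which gives $nd\,h\ge st/4$. The case $u>t$ follows by exchanging rows and columns and using $n\le d$.

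**(b)** The matrix $M=\mathbf 1\mathbf 1^\top-P$ belongs to $\mathbb C_{\rm Perm}$, and under it every observed answer is a fair coin. Hence

$$
\mathcal R_{\rm Perm}\ge\frac{\#\{(i,j):ij\le n^{3/2}\}}{2n^2}\ge\frac{c\log n}{\sqrt n}.
$$

For $M=v\mathbf 1^\top$, use majority voting. Put $s=\sum_iv_i\ge\|v\|^2$, which we may assume positive. The questions $j<2n^{3/2}/s$ contribute at most $2/\sqrt n$ to the loss.

Every other question misses at most $s/2$ workers, so its expected voting margin is at least $s/2$. By Hoeffding's inequality, these questions contribute at most $(s/n)e^{-s^2/(8n)}\le2/\sqrt n$ in expectation. ∎

### 4.6 Proof of Theorem 3: Reduction from bipartite planted clique

We use the following standard property of random matrices, proved in Section 4.6.1.

**Lemma 2.** *Consider a matrix with at most $d$ rows and columns and independent Bernoulli$(\theta)$ entries. With probability at least $1-1/d$, every $a\times b$ submatrix with $\min(a,b)\ge32L/\theta$ contains at least $\theta ab/2$ ones.*

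Let $X$ be an instance of BPC with $\delta=\eta$. Denote its planted rectangle, when present, by $S\times V$. Set $n=d=N^3$, and divide the questions into $N^2$ groups of size $N$. A *cell* is a pair $(i,g)$ consisting of a worker and a group. Let $T^*$ be the union of the groups in $V$.

**Step 1: Generating the design and the answers.** Draw $x$ uniformly. For each cell, independently select a set $I$ of its questions, including each with probability $1/N$.

Put $\ell=\lceil3L\rceil$ and $\mu=1/(4\ell)$. Abort if some $|I|>\ell$. This has probability at most $N^5/\ell!=o(1)$.

For each cell, define two laws on $\{\star\}\cup\{-1,1\}^I$:

$$
\nu_0(\star)=\frac13,\quad\nu_0(y)=\frac23\,2^{-|I|};\qquad\nu_1(\star)=0,\quad\nu_1(y)=\prod_{j\in I}\frac{1+\mu y_j}2 .
$$

Since $(1+\mu)^\ell<4/3$, we have $\nu_1\le2\nu_0$. Draw the outcome of the cell from $\nu_1$ if $X_{ig}=1$, and from $2\nu_0-\nu_1$ otherwise. These laws have polynomial support, so they can be sampled in polynomial time with negligible error.

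- If the outcome is $\star$, call the cell *heavy*. Set $P_{ij}=1$ throughout the cell, and let its answers be independent fair signs.
- If the outcome is $y$, set $P_{ij}=1/N$ throughout the cell. Put $Y_{ij}=x_jy_j$ for $j\in I$, and $Y_{ij}=0$ elsewhere in the cell.

A fair bit produces the law $\nu_0$, and a planted bit produces $\nu_1$. Up to total variation $o(1)$, we may therefore analyze the process that draws from these laws directly and never aborts.

In that process, given $(S,V)$, the heavy cells are independent of $x$ and of the sets $I$. Conditionally on $(S,V,x,P)$, the answers follow Section 2.1 exactly. The matrix is $M=0$ under the null and $M=\mu\mathbf 1_S\mathbf 1_{T^*}^\top$ under the alternative.

**Step 2: The design has small minimax risk.** Under the alternative, the indicator of heavy cells is an independent Bernoulli$(1/3)$ matrix with $S\times V$ set to zero. Assume that the unmodified matrix satisfies Lemma 2, and put $\lambda=96L$.

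Every rectangle has $k\ge u/N$, and so

$$
ut\psi\le\min\big\{ut,\ t\sqrt{Nu},\ N(t+\sqrt{ut})\big\}.
$$

This settles three cases.

- If $u\le2\lambda$, the first term is at most $2\lambda n$.
- If $t\le4\lambda N$, the second term is at most $4\lambda n$.
- If $u\le2|S|$ and $t\le2|T^*|$, then $u,t\le2N^2$, and the third term is at most $4n$.

In the remaining case, delete $S$ from $U$ if $u>2|S|$, and otherwise delete $T^*$ from $T$. This leaves a rectangle $U'\times T'$ that meets no planted cell, with $u'\ge u/2\ge\lambda$ and $t'\ge t/2\ge2\lambda N$.

Let $b=\lfloor t'/N\rfloor\ge t'/(2N)\ge\lambda$. Among the groups meeting $T'$, choose the $b$ groups with the fewest heavy cells in the rows $U'$. By Lemma 2, they contain at least $u'b/6$ such cells. Since $T'$ has at least $bN$ questions and at most $N$ in each group,

$$
P(U,T)\ge Nu'b/6\ge ut/48.
$$

Thus $ut\psi\le48(t+\sqrt{ut})\le96n$. Combining the four cases gives $\Gamma_1(P)\le400L/n$.

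**Step 3: From estimation to detection.** Suppose that an algorithm has the stated risk. Run it on $(P,Y)$. Declare the alternative if $\hat x$ agrees with $x$ on at least three quarters of some group.

Under the null, $x$ is independent of $(P,Y)$. The probability of this declaration is then at most $N^2e^{-N/8}$.

Under the alternative, failure to declare implies

$$
\mathcal L\ge\frac{\mu^2|S||V|N}{4n^2}\ge cL^{-2}N^{-5/2-2\eta}.
$$

On the designs of Step 2, the conditional expected loss is at most $n^{-5/6-\eta}=N^{-5/2-3\eta}$. Markov's inequality shows that failure has probability $o(1)$. This contradicts BPC. ∎

#### 4.6.1 Proof of Lemma 2

By Chernoff's bound, a given submatrix fails with probability at most $e^{-\theta ab/8}\le e^{-2L(a+b)}$. There are at most $d^{a+b}$ submatrices of this size. The total failure probability is at most $\sum_{a,b\ge1}(e^2d)^{-(a+b)}\le1/d$. ∎

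### 4.7 Proof of Theorem 4: A hard fixed design

**The construction.** Divide the questions into $m=N^4$ groups of size $b=N^8$, and write $g(j)$ for the group of question $j$. Put $\beta=N^{-\eta}$ and $p=\beta/\sqrt b$.

Draw independent matrices $H\in\{0,1\}^{n\times m}$ and $G\in\{0,1\}^{n\times d}$, with independent Bernoulli$(N^{-2})$ and Bernoulli$(p)$ entries respectively. Define

$$
P_{ij}=\max\{H_{i,g(j)},\,G_{ij}\}.
$$

We fix one realization of $(H,G)$ at the end of the proof.

For the prior, draw $x$ uniformly. Independently include each worker in $S_0$ with probability $\beta/\sqrt n$, and each group in $V$ with probability $\beta/\sqrt m$. Let $T^*$ be the union of the groups in $V$, and set

$$
S=\{i\in S_0:H_{ig}=0\text{ for all }g\in V\},\qquad M=\mathbf 1_S\mathbf 1_{T^*}^\top .
$$

The triple $(S,V,x)$ is independent of $G$, and $P=G$ on $S\times T^*$.

**The minimax risk.** Suppose that $H$ and $G$ satisfy Lemma 2, and that $P$ vanishes on $U\times T$.

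If $T$ meets at least $32LN^2$ groups, the property of $H$ gives $u<32LN^2$. Hence $ut/(nd)\le32LN^{-8}$.

Otherwise, $\max(u,t)\le32Ln$, while the property of $G$ gives $\min(u,t)<32L/p$. Hence $ut/(nd)\le(32L)^2N^{-8+\eta}$.

Corollary 2 now yields $\mathcal R_{\rm Perm}\le CL^6N^{-8+\eta}\le n^{-4/5+\eta}$ for large $N$.

**Proof of (a).** Let $D=\lfloor N^{\eta/3}\rfloor$. Given $(S,V,x)$, the likelihood ratio with respect to $\mathbb P_0$ is

$$
\prod_{(i,j)\in S\times T^*}(1+G_{ij}x_jY_{ij}).
$$

Expand this product, keep the terms of degrees $1,\dots,D$, and average over the prior. Call the resulting polynomial $\Lambda$. Terms of higher degree are orthogonal to every polynomial $f$ of degree at most $D$. Therefore

$$
|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0(f)\,\mathbb E_0\Lambda^2 .
$$

Let primes denote an independent draw from the prior, and put $a=|S\cap S'|$ and $q=|V\cap V'|$. By orthogonality, $\mathbb E_0\Lambda^2$ is the expected sum of the coefficients of $z,\dots,z^D$ in

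$$
\prod_{i\in S\cap S'}\ \prod_{j:\,g(j)\in V\cap V'}(1+zG_{ij}x_jx_j').
$$

Averaging this product over $G,x,x'$ gives

$$
F(z)=\Big(\frac{(1+pz)^a+(1-pz)^a}2\Big)^{bq}\le\cosh(apz)^{bq}\le\exp\big(\beta^2z^2a^2q/2\big).
$$

The coefficients of $F$ are nonnegative. For any $z\in(0,1]$, those of degrees $1,\dots,D$ therefore sum to at most $z^{-D}F(z)$.

Put $y=|S_0\cap S_0'|+q\ge a+q$. This is a sum of independent Bernoulli variables with total mean $2\beta^2$, so $\mathbb P(y=r)\le(2\beta^2)^r$. If $y=0$, then $F=1$ and there is no contribution.

For $y\ge1$, choose $z=\min\{1,1/(\beta y^2)\}$, so that $F(z)\le e$. If $y\le\beta^{-1/2}$, then $z=1$. If $y>\beta^{-1/2}=N^{\eta/2}$, then $z^{-D}\le(2n)^{2D}\le2^y$ for large $N$. Consequently,

$$
\mathbb E_{H,G}\,\mathbb E_0\Lambda^2\le e\sum_{r\ge1}(4\beta^2)^r=O(\beta^2).
$$

By Markov's inequality, $\mathbb E_0\Lambda^2\le\beta$ with probability $1-o(1)$ over $(H,G)$.

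**Proof of (b).** Put $s=2\beta\sqrt n$. Declare $\mathbb P_1$ if some group $g$ and some set $U$ of at most $s$ workers satisfy

$$
\sum_{i\in U}\ \sum_{j:\,g(j)=g}G_{ij}Y_{ij}\hat x_j\ \ge\ \frac{psb}{16}. \tag{10}
$$

This condition can be checked by sorting the workers' scores in each group. We first bound probabilities with $(H,G)$ random.

Under the null, fix $g$, $U$ and a sign vector in place of $\hat x$. By Bernstein's inequality, (10) has probability at most $e^{-cpsb}$. There are at most $m(n+1)^s2^b$ choices. Since $psb=2N^{9-2\eta}$ dominates $b+sL$, with probability $1-o(1)$ no sign vector satisfies (10).

Under the prior, Chernoff's bounds give the following three properties with probability $1-o(1)$.

1. We have $\beta N^2/2\le|V|\le2\beta N^2$.
2. We have $s/4\le|S|\le s$. Indeed, given such a set $V$, workers enter $S$ independently with probability between $(1-2\beta)\beta/\sqrt n$ and $\beta/\sqrt n$.
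3. Every question satisfies $p|S|/2\le\sum_{i\in S}G_{ij}\le2p|S|$. Here we use $p|S|\ge N^{1-2\eta}/2$.

Suppose these properties hold. If $\hat x$ makes at most $b/10$ errors in some group of $V$, then the left side of (10), with $U=S$, is at least

$$
\frac{9b}{10}\cdot\frac{p|S|}2-\frac b{10}\cdot2p|S|=\frac{pb|S|}4\ge\frac{psb}{16}.
$$

Failure to declare $\mathbb P_1$ therefore implies

$$
\mathcal L\ge\frac{|S||V|b}{10nd}\ge cN^{-7-2\eta}. \tag{11}
$$

None of the high-probability events above depends on the estimator. By Markov's inequality, we can fix $(H,G)$ so that they have conditional probability $1-o(1)$, both matrices satisfy Lemma 2, and $\mathbb E_0\Lambda^2\le\beta$. On this design, an estimator with risk at most $n^{-7/10-\eta}=N^{-7-10\eta}$ satisfies (11) with probability $o(1)$. Both errors of the test therefore vanish. ∎

## 5 Discussion

The Dawid–Skene model permits efficient, nearly optimal estimation on every design. Once questions differ in difficulty, non-uniform sampling can impose a polynomial statistical cost and, under BPC, a polynomial computational cost. Both appear already for matrices $M$ of rank one.

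Several questions remain open.

- The exponent $3/4$ in Corollary 1 is sharp, but we do not claim that the computational exponents are. What is the largest gap between the minimax risk of a design and the risk attainable in polynomial time?
- Theorem 3 uses planted cliques with unequal sides, and Theorem 4 gives low-degree evidence only. A reduction from ordinary planted clique, particularly for fixed designs, would strengthen both.
- On fixed designs with $d=n$, the largest ratio $\mathcal R_{\rm Perm}/\mathcal R_{\rm DS}$ lies between the orders $\log n$ and $\log^4n$. Its exact order is unknown.
- Our constructions use the loss of [1], which measures difficulty against the entire crowd. Weighting each question only by the workers assigned to it defines a different problem, whose limits may differ.
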